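# OPTIMAL DESIGN FOR NONPARAMETRIC DENOISING OF A MULTIDIMENSIONAL SIGNAL IN STATIONARY NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A smooth function of $d$ variables is measured at $n$ points, one after another, with stationary Gaussian errors. We find the minimax $L_2$ risk when the points and their order are optimized together with the estimator.

For *every* stationary noise the risk is described by one Kolmogorov width, with constants that do not depend on the noise. For a piecewise monotone spectrum, the usual variance term $\sigma^2N^d/n$ becomes the noise power in the quietest fraction $N^d/n$ of the frequencies.

For a continuous positive spectrum $S$ we obtain the exact constant. The effective noise variance lies between $\min S$ and $(2\pi^2/9)\min S$, whereas random plans and Niederreiter's sequences cannot get below the harmonic mean of $S$.

A plan fixed in advance cannot in general adapt exactly to unknown smoothness, and we find its best constant. One round of feedback restores exact adaptation, even when the (Hölder continuous) spectrum is unknown.

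---

**1. Statement of problem.** We observe

$$y_t=f(x_t)+\xi_t,\qquad t=1,\dots,n,\qquad x_t\in\mathbb T^d=\mathbb R^d/\mathbb Z^d .$$

Here $\{\xi_t\}$ is a centered stationary Gaussian sequence with nonsingular covariance matrices $\Sigma_n$. Put $e(s)=e^{2\pi is}$. The real signal $f=\sum_kc_ke(k\cdot x)$ belongs to

$$W=W(\beta,Q)=\Big\{c_0=0,\ \sum_k|k|^{2\beta}|c_k|^2\le Q\Big\},\qquad \beta>d/2 .$$

A mean level $c_0$ would enter the data in the same way under every plan, and would not affect our estimates of the other coefficients.

The index $t$ is time, so a *plan* is an ordered list $x=(x_1,\dots,x_n)$. It may be deterministic or randomized. It may also use *feedback*, meaning that $x_t$ depends on $y_1,\dots,y_{t-1}$. **Our aim is to find**

$$R(n)=\inf_{\text{plans}}\ \inf_{\hat f}\ \sup_{f\in W}\mathbf E\|\hat f-f\|^2$$

**and to attain it adaptively.** The norm is that of $L_2(\mathbb T^d)$.

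The question comes from Ostrovsky and Sirota [1]. They admit weakly dependent errors, ask for an optimal plan together with an optimal adaptive estimator, and propose Niederreiter's low-discrepancy sequences. For independent errors a uniform plan already attains Pinsker's constant [2], [3]. For dependent errors we shall see that the plan can change even the rate, and that discrepancy is not the right criterion.

Earlier results on dependent errors mostly fix the plan. On a sorted grid the spectrum near zero governs the risk [4]. Independent random points remove the effect of long memory, except on the mean level [5], [6], [7]. With such points, whitening reduces the variance to the harmonic mean of the spectrum [8].

Plans have been optimized when the correlation depends on location rather than time [9], [10]. The work closest to ours is that of Kiefer and Wynn [11], on ordering finitely many treatments under autoregressive errors. Moving a signal to a quiet frequency is an old engineering idea [12], [13]. We know of no earlier determination of $R(n)$.

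**2. Notation. Assumptions. Construction of the plans.** For $w,v\in\mathbb R^n$ put

$$\sigma^2(w)=w^\top\Sigma_nw,\qquad \|v\|_*^2=v^\top\Sigma_n^{-1}v,\qquad w(B)=\sum_{t\in B}w_t .$$

For a subspace $U$, with $\perp$ in the Euclidean sense, duality gives

$$\operatorname{dist}_*(v,U)=\max\{\langle w,v\rangle:\ w\perp U,\ \sigma(w)\le1\}.\tag{1}$$

Our basic quantity is a Kolmogorov width of a family of indicator vectors:

$$D_n(m)=\min_{\dim U\le m}\ \max_{B\subset\{1,\dots,n\},\ |B|\le n/m}\operatorname{dist}_*(1_B,U).$$

Thus $D_n(m)^{-2}$ is the variance with which one number can be measured in $n/m$ freely chosen time slots, against the worst $m$ nuisance regressors. Note that $D_n(n)=0$. Set

$$A(n)=\min\Big\{Q,\ \min_{1\le m\le n}\big[Qm^{-2\beta/d}+D_n(m)^{-2}\big]\Big\}.$$

A spectral density, when it exists, is normalized by $\mathbf E\xi_s\xi_t=\int_0^1e((s-t)\omega)S(\omega)\,d\omega$. The power in the quietest fraction $\theta$ of the spectrum is

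$$\Lambda(\theta)=\min_{|F|=\theta}\int_FS .$$

For exact constants we assume

**(C)** $S$ is continuous, with minimum $S_->0$ and maximum $S_+$.

Let $a(j)=\int_0^1e(j\omega)S(\omega)^{-1}d\omega$, and let $H=1/a(0)$ be the harmonic mean of $S$. For a finite complex sequence $v$ put

$$\mathcal E(v)=\sum_{s,t}a(s-t)v_s\bar v_t=\int_0^1\Big|\sum_tv_te(t\omega)\Big|^2\frac{d\omega}{S(\omega)} .$$

By (1) and the Cauchy–Schwarz inequality, $\|v\|_*^2\le\mathcal E(v)$.

A *pattern* is a finite list $z=(z_1,\dots,z_L)$ of points of $\mathbb R^d$. Its *symbol* is

$$I_z(u)=L^{-1}\mathcal E\big((e(u\cdot z_t))_{t\le L}\big),\qquad u\in\mathbb R^d .$$

The symbol is even and takes values in $[1/S_+,1/S_-]$. With $\lambda(u)=(1-|u|^\beta)_+$ and $\kappa=\int\lambda^2$, define

$$\sigma_\beta^2=\inf_z\frac1\kappa\int\frac{\lambda(u)^2}{I_z(u)}\,du,\qquad J=\sup_{L,\Pi}\frac1L\sum_{B\in\Pi}\mathcal E(1_B),$$

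where $\Pi$ runs over the partitions of $\{1,\dots,L\}$. Pinsker's risk for white noise of variance $v$ is

$$\Psi_n(v)=\min_{T>0}\big\{QT^{-2\beta}+\kappa vT^d/n\big\}.$$

*The plan of a pattern.* Let $N=\lfloor(n/L)^{1/d}\rfloor$ and $n'=LN^d$. Go through the grid $N^{-1}\{0,\dots,N-1\}^d$ in any order. At each node $p$ measure successively at $p+z_1,\dots,p+z_L$, and call the results $y(p,t)$. For $k\in K_N=\{0<|k|_\infty<N/2\}$ put

$$\hat c_k=\frac1{n'I_z(k)}\sum_p\sum_{s,t\le L}a(t-s)\,y(p,t)\,e(-k\cdot(p+z_s)).\tag{2}$$

**3. Main results.**

**Theorem 1.** *There are $c,C>0$, depending only on $\beta$ and $d$, such that for every noise as in Section 1 and all $n$ and $Q$,*

$$R(n)\ge cA(n),\qquad R(2n)\le CA(n).$$

**Theorem 2.** *If a spectral density exists, then $D_n(m)^{-2}\ge\Lambda(m/n)$. If the circle splits into finitely many arcs on each of which $S$ is monotone, then, with constants independent of $n$,*

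$$R(n)\asymp\min_{1\le m\le n}\big\{Qm^{-2\beta/d}+\Lambda(m/n)\big\}.$$

Integrable poles, zeros of any order and spectral gaps are all allowed. No formula in terms of $\Lambda$ alone can be uniform over all spectra. Indeed, $S(n\omega)$ has the same $\Lambda$ as $S(\omega)$, but makes $\xi_1,\dots,\xi_n$ independent.

**Theorem 3.** *Under* (C), *$R(n)\sim\Psi_n(\sigma_\beta^2)$ as $n\to\infty$. Moreover,*

$$S_-\le\sigma_\beta^2\le\frac1J\le\min\Big\{H,\ \frac{2\pi^2}9S_-\Big\}.\tag{3}$$

*The constant $2\pi^2/9\approx2.19$ in the bound for $1/J$ cannot be lowered.*

The upper bounds in Theorems 1–3 use deterministic plans and linear estimators. They therefore hold for any noise with the given covariance, Gaussian or not. The lower bounds allow feedback.

**4. Adaptation.** The plan attaining $\sigma_\beta^2$ depends on $\beta$ and $Q$. We now remove this dependence.

For a plan without feedback, let $\Delta_j$ be the torus distance, in the maximum norm, between $x_t$ and $x_{t+j}$, with $t$ uniform on $\{1,\dots,n-j\}$. Call a sequence of such plans *scattering* if

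$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbf P(\Delta_j\le\delta)=0\quad\text{for every }j\ge1 .$$

Independent uniform points are scattering. So is every uniformly distributed digital sequence without repeated points, in particular Niederreiter's. To see this, note that in base $b$ the indices $t$ and $t+j$ differ only in their lowest $r$ digits, except for a fraction $jb^{-r}$ of $t$. The digit vectors of $x_t$ and $x_{t+j}$ then differ by one of finitely many nonzero vectors. The two points thus lie in different $b$-adic cubes of a fixed size, and they can be close only near the faces of these cubes.

**Theorem 4.** *Assume* (C).

(a) *There are a deterministic plan and an estimator, depending only on $S,n,d$, whose maximal risk is at most $(1+o(1))\Psi_n(1/J)$ for all $\beta>d/2$ and $Q>0$.*

(b) *Fix any sequence of plans without feedback. For all $\beta$ outside a countable set, all $Q$ and all estimators, the ratio of the maximal risk to $\Psi_n(1/J)$ has upper limit at least $1$.*

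(c) *On scattering plans every estimator has maximal risk at least $(1-o(1))\Psi_n(H)$.*

Since $H/S_-$ can be arbitrarily large, so can the loss from using a random or a Niederreiter plan.

**Theorem 5.** *There are a two-stage plan and an estimator, depending only on $n$ and $d$, whose maximal risk is $(1+o(1))R(n)$ for all $\beta>d/2$, all $Q>0$ and every positive Hölder continuous $S$.*

**5. Confidence regions and detection of a signal.** These problems reduce to their white noise versions.

**Corollary.** *From the data of Theorem 4(a) and auxiliary randomness one can produce a sequence whose law is within $o(1)$ in total variation, uniformly on each $W$, of the white noise observation of $(c_k)$ with variance $(1+o(1))/(nJ)$.*

Hence every white noise test or confidence region transfers with the same asymptotic error probabilities.

**6. Proofs.**

**A. Two preliminary facts.** For $k\in K_N$ and $l\ne0$ we have $|k+Nl|\ge N|l|_\infty/2$. Since $2\beta>d$, the Cauchy–Schwarz inequality gives, on $W$,

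$$\sum_{k\in K_N}\Big(\sum_{l\ne0}|c_{k+Nl}|\Big)^2+\sum_{k\notin K_N}|c_k|^2\le CQN^{-2\beta}.\tag{4}$$

Next, feedback does not help against a Gaussian prior (compare [14]). Let $f$ range over a finite-dimensional Euclidean space, with a centered Gaussian prior of covariance $\mathcal T$. Fix the auxiliary randomness of the plan. The map $y\mapsto(y_t-f(x_t))_t$ is triangular and preserves Lebesgue measure, even under feedback. So the likelihood is proportional to $\exp(-\|y-f(x)\|_*^2/2)$.

The posterior covariance is therefore $(\mathcal T^{-1}+\mathcal M_x)^{-1}$, where $\langle\mathcal M_xg,g\rangle=\|(g(x_t))_t\|_*^2$. The Bayes risk is its expected trace. For any real or complex orthonormal system $g_i$,

$$\operatorname{tr}(\mathcal T^{-1}+\mathcal M_x)^{-1}\ge\sum_i\langle(\mathcal T^{-1}+\mathcal M_x)g_i,g_i\rangle^{-1}.\tag{5}$$

**B. Theorem 1: the lower bound.** Fix $m$, and put $D=D_n(m)$ and $\rho=\min\{Qm^{-2\beta/d},D^{-2}\}$. Cut the torus into $K=N^d$ cubes, where $N=\lceil(4m)^{1/d}\rceil$.

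Take a nonzero $\psi\in C_c^\infty((0,1)^d)$ with mean zero and $|\psi|\le1$. Let $\psi_j$ be its rescaled copies in the cubes, and let $f_\theta=\sum\theta_j\psi_j$. Then $\|f_\theta\|^2=\|\psi\|^2|\theta|^2/K$. The squared Sobolev norm of $f_\theta$ is at most $CN^{2\beta}|\theta|^2/K$. For integer $\beta$ this follows from the disjoint supports, and for other $\beta$ by interpolation. Hence $f_\theta\in W$ on a ball $|\theta|^2\le c_1K\rho$.

Use the prior $\theta\sim\mathcal N(0,\tau\,\mathrm{Id})$, with $\tau=\delta\rho$ and $\delta=\min\{1/8,c_1/96\}$. Let $U$ attain $D_n(m)$, and let $P$ be the $\|\cdot\|_*$-orthogonal projection onto $U$.

For a realized plan put $v_j=(\psi_j(x_t))_t$. At most $m$ cubes contain more than $n/m$ points; call them heavy. For any other cube, the positive and negative parts of $v_j$ are convex combinations of admissible indicators. Thus $\|v_j-Pv_j\|_*\le2D$.

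The vectors $\theta$ that vanish on heavy cubes and satisfy $P\sum\theta_jv_j=0$ form a space of dimension at least $K-2m\ge K/2$. On this space $\mathcal M_x$ has trace at most $4KD^2$. By (5) and convexity, the Bayes risk for $\theta$ is at least

$$\frac{K/2}{\tau^{-1}+8D^2}\ge\frac{K\tau}4 .$$

We may assume that the estimator lies in the ball. Parameters outside the ball then contribute at most

$$\frac{4\mathbf E|\theta|^4}{c_1K\rho}\le\frac{12K\tau\delta}{c_1}\le\frac{K\tau}8 .$$

Hence $R(n)\ge c\rho$.

Take the least $m$ with $D_n(m)^{-2}\ge Qm^{-2\beta/d}$. If $m=1$, then $A(n)\le Q=\rho$. Otherwise $A(n)\le2Q(m-1)^{-2\beta/d}\le C\rho$. ∎

**C. Theorem 1: the upper bound.** The width provides one good set of time slots at a time. We need about $m$ sets that are disjoint and can be decoded together.

**Lemma 1.** *Let $D=D_n(m)>0$ and $r=\lfloor m/1600\rfloor\ge1$. There are disjoint sets $E_1,\dots,E_r\subset\{1,\dots,2n\}$ and vectors $h_1,\dots,h_r\in\mathbb R^{2n}$ with*

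$$h_i(E_j)=\delta_{ij},\qquad\langle h_i,\mathbf 1\rangle=0,\qquad\sigma(h_i)\le21/D .$$

*Proof. Step 1: a random filter that responds weakly to every small set.* Extend $w\in\mathbb R^n$ by zero, and put $\nu(w)=\max_{|B|\le n/m}|w(B)|$. For $Z\subset\{1,\dots,2n\}$ with $|Z|\le n/m$ let

$$X_Z(w)=\frac1n\sum_{s=1}^nw(Z-s)^2 .$$

Let $X$ be any convex combination of the forms $X_Z$, and put $q=\frac14D^2\sigma^2+\frac12mX$. We claim that some $w$ has $\nu(w)=1$ and $q(w)\le1$.

Suppose not, so that $\nu^2\le q$. The form $X$ is an average of squares of linear functionals bounded by $\nu$. Its trace relative to $q$ is therefore at most $1$. Hence $\frac12mX$ has at most $m$ eigenvalues above $1/2$ relative to $q$. So, on a subspace $U^\perp$ of codimension at most $m$,

$$\nu^2\le q\le\tfrac12D^2\sigma^2 .$$

By (1) this gives $D_n(m)\le D/\sqrt2$, a contradiction.

There are finitely many sets $Z$, and $\{\nu=1\}$ is compact. The minimax theorem now gives a random vector $w$ with $\nu(w)=1$ and

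$$\mathbf E\sigma^2(w)\le4D^{-2},\qquad\mathbf EX_Z(w)\le2/m\quad\text{for all }Z.\tag{6}$$

After a change of sign, $w(B)=1$ for some $B=B(w)\subset\{1,\dots,n\}$ with $|B|\le n/m$. Since $\nu(w)=1$, we have $w\ge0$ on $B$.

*Step 2: random shifts.* Take $l=4r$ independent copies of $(w,B)$. Shift each by an independent uniform element of $\{1,\dots,n\}$, and call the results $(w_i,B_i)$. Put

$$B_j'=B_j\setminus\bigcup_{i\ne j}B_i,\qquad G_{ij}=w_i(B_j'),\qquad b_i=w_i(B_i\setminus B_i')\in[0,1].$$

A given time belongs to $B_j$ with probability at most $1/m$. Hence $\mathbf Eb_i\le l/m$. Also $G_{ii}=1-b_i$.

For $j\ne i$ let $Z_{ij}=B_j\setminus\bigcup_{h\ne i,j}B_h$. Then

$$G_{ij}=w_i(Z_{ij})-w_i(Z_{ij}\cap B_i).$$

The set $Z_{ij}$ is independent of $w_i$, so $\mathbf Ew_i(Z_{ij})^2\le2/m$ by (6). For fixed $i$, the sets $Z_{ij}\cap B_i$ are disjoint subsets of $B_i\setminus B_i'$. Hence $\sum_{j\ne i}w_i(Z_{ij}\cap B_i)^2\le b_i$. Together these bounds give

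$$\mathbf E\|G-\mathrm{Id}\|_{HS}^2\le7l^2/m .$$

Let $\Gamma$ be the covariance matrix of the variables $\langle w_i,\xi\rangle$ for given $w_1,\dots,w_l$. By stationarity and (6), $\mathbf E\operatorname{tr}\Gamma\le4lD^{-2}$. Since $l\le m/400$, Markov's inequality gives an outcome with

$$\|G-\mathrm{Id}\|_{HS}\le\sqrt l/4,\qquad\operatorname{tr}\Gamma\le48rD^{-2}.$$

Fix this outcome.

*Step 3: selection.* Let $U\subset\mathbb R^{2n}$ have dimension at most $r$. At most $r$ eigenvalues of $\Gamma$ exceed $48D^{-2}$. Let $V$ consist of the $\alpha\in\mathbb R^l$ that are orthogonal to the corresponding eigenvectors and satisfy $\sum\alpha_iw_i\perp U$. Then $\dim V\ge l/2$, and

$$\|P_VG\|_{HS}\ge\sqrt{l/2}-\sqrt l/4\ge\sqrt l/3 .$$

So there are an index $j$ and a unit vector $\alpha\in V$ with $\sum_i\alpha_iG_{ij}\ge1/3$. Since $\sigma^2(\sum\alpha_iw_i)\le48D^{-2}$, formula (1) in $\mathbb R^{2n}$ yields

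$$\max_j\operatorname{dist}_*(1_{B_j'},U)\ge D/21 .\tag{7}$$

As in Auerbach's lemma, choose $E_1,\dots,E_r$ among the $B_j'$ so that $\mathbf 1,1_{E_1},\dots,1_{E_r}$ span the largest volume in the norm $\|\cdot\|_*$. This volume is positive by (7). By maximality and (7), each $1_{E_i}$ has distance at least $D/21$ from the span of the other $r$ vectors. Formula (1) supplies $h_i$. ∎

To finish, fix $m$ with $D=D_n(m)>0$. If $m<1600$, the zero estimator has risk at most $Q\le CQm^{-2\beta/d}$.

Otherwise let $N=\lfloor r^{1/d}\rfloor$. Measure at the $j$-th grid node $p_j$ at the times in $E_j$, for $j\le N^d$, and at the origin at all other times. Then $\langle h_j,y\rangle$ is unbiased for $f(p_j)-f(0)$, with variance at most $441D^{-2}$. Take the discrete Fourier coefficients of these numbers for $k\in K_N$. By Parseval's identity and (4), the risk is at most $441D^{-2}+CQm^{-2\beta/d}$. ∎

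**D. Theorem 2.** Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of $\Sigma_n$, with orthonormal eigenvectors $\phi_j$. For $m<n$ take $U=\operatorname{span}(\phi_1,\dots,\phi_m)$. This gives $D_n(m)^2\le n/(m\mu_{m+1})$.

The function $\sum_{j\le m}|\sum_t\phi_j(t)e(t\omega)|^2$ is at most $n$ and has integral $m$. Integrating it against $S$ gives

$$m\mu_{m+1}\ge\mu_1+\dots+\mu_m\ge n\Lambda(m/n).$$

This proves the first claim, and the lower bound then follows from Theorem 1.

Now let $S$ have $K$ monotone pieces. Given $m'\le n$, put $\theta=m'/n$ and $m=\lfloor m'/(C_1K)\rfloor$, with a large absolute constant $C_1$. We may assume $m\ge1$, since otherwise $A(n)\le Q\le CQ(m')^{-2\beta/d}$. The set $\{S\le2\Lambda(\theta)/\theta\}$ has measure at least $\theta/2$. Hence it contains an arc $|\omega-\omega_0|\le4m/n$.

Take a smooth $\chi$ supported in $[0,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[1/8,7/8]$. For a trigonometric polynomial $p$ of degree at most $2m$ put

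$$w_p(t)=\chi(t/n)\,p(t/n)\,e(-\omega_0t).$$

If $\dim U\le m$, the condition $w_p\perp U$ defines a space of polynomials of dimension at least $3m+1$. The diagonal of its reproducing kernel is at most $4m+1$ and has integral at least $3m+1$. So the diagonal is at least $2m$ at some $s_0\in[1/4,3/4]$. The space therefore contains $p$ with $\|p\|=1$ and $|p(s_0)|\ge\sqrt{2m}$.

Since $|p'|\le Cm^{3/2}$, we have $|p|\ge\sqrt m$ within distance $c/m$ of $s_0$, where $c\le1/8$. For large $C_1$ this interval contains between $cn/m$ and $n/m$ points $t/n$. Hence the real or the imaginary part $w$ of $w_p$ satisfies $|w(B)|\ge c'n/\sqrt m$ for some $B$ with $|B|\le n/m$.

We have $\sum_t|w_p(t)|^2\le n$. Off the arc, Poisson summation bounds the Fourier transform of $w_p$ by $C_jnm^{1/2-j}$ for every $j$. Thus

$$\sigma^2(w)\le2n\Lambda(\theta)/\theta+C_jn^2m^{1-2j},$$

where $C_j$ now also depends on $S$. By (1),

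$$D_n(m)^{-2}\le C\Lambda(m'/n)+C_jm^{2-2j}.$$

For large $j$ this gives $A(n)\le CA^0(n)$, where $A^0(n)$ is the minimum in the theorem. Replacing $m$ by $\lfloor m/3\rfloor$ shows that $A^0(\lfloor n/2\rfloor)\le CA^0(n)$; the case $m<3$ is trivial. Theorem 1 completes the proof. ∎

**E. Patterns.** From now on we assume (C). We repeatedly approximate $1/S$ by a trigonometric polynomial. A uniform error $\varepsilon$ changes every symbol, as well as $J$ and $a(0)$, by at most $\varepsilon$.

**Lemma 2.** *The estimates* (2) *have the form $\hat c_k=c_k+\eta_k+\zeta_k$, where $\eta$ is deterministic, $\zeta$ is centered, and*

$$\sum|\eta_k|^2\le C(S_+/S_-)^2QN^{-2\beta},\qquad\operatorname{Cov}\zeta\preceq\operatorname{diag}\frac{1+\varepsilon_L}{n'I_z(k)} .$$

*Here $\varepsilon_L$ depends only on $S$ and $L$, and $\varepsilon_L\to0$ as $L\to\infty$.*

*Proof.* Summation over the grid removes all frequencies except $k+Nl$. The weight of $c_k$ is $1$, and the other weights have modulus at most $S_+/S_-$. So (4) bounds $\eta$.

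Let $\Sigma$ be the covariance operator on $\ell_2(\mathbb Z)$. Its inverse $\mathcal A$ is convolution with $a$. Let $\mathcal A_0$ be the block-diagonal part of $\mathcal A$, for blocks of length $L$. Given numbers $\alpha_k$, put $v_t=\sum_k\alpha_ke(k\cdot x_t)$ for $1\le t\le n'$, put $v_t=0$ elsewhere, and let $w=\mathcal A_0v$. Then $\sum\bar\alpha_kn'I_z(k)\zeta_k=\langle\xi,w\rangle$. Its variance is

$$\langle\Sigma w,w\rangle=\langle v,w\rangle+\langle\Sigma(\mathcal A_0-\mathcal A)v,w\rangle .$$

By orthogonality on the grid, $\langle v,w\rangle=n'\sum|\alpha_k|^2I_z(k)\ge\|v\|^2/S_+$. For the same reason, each of the $L$ positions within a block carries exactly $\|v\|^2/L$ of the squared norm.

If $1/S$ is a polynomial of degree $r$, then $(\mathcal A_0-\mathcal A)v$ involves only $2r$ of these positions. Its norm is then at most $2\|\mathcal A\|\sqrt{2r/L}\,\|v\|$. By approximation, in general its norm is $o(\|v\|)$ as $L\to\infty$, uniformly in $z$, $N$ and $\alpha$. ∎

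**Lemma 3.** (i) *Let $v_1,\dots,v_L$ be random, of modulus one, and independent between $p$ consecutive blocks of length at most $L_0$. Then $\mathcal E(v)/L$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-cp}$, where $c=c(\varepsilon,L_0,S)>0$.*

(ii) *The closure $\mathcal K$ of the set of symbols in $L_2(|u|\le1)$ is convex. Each element of $\mathcal K$ is a limit of symbols of patterns with $L\to\infty$.*

*Proof.* (i) After polynomial approximation, changing one block changes $\mathcal E(v)/L$ by $O(1/p)$. Apply McDiarmid's bounded differences inequality.

(ii) Concatenate many copies of two patterns $z,z'$, giving each pattern half of the total length. Translate the copies by independent isotropic Gaussian vectors. As the variance of these vectors tends to infinity, the resulting phases at any $u\ne0$ become independent and uniform. The mean symbol then becomes $(I_z+I_{z'})/2$.

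By (i), dominated convergence and Fubini's theorem, some realizations approximate this midpoint in $L_2$. This gives convexity. The case $z'=z$ gives the second claim. ∎

*The upper bound in Theorem 3.* Choose a long pattern $z$ that nearly attains $\sigma_\beta^2$, and let $T$ attain $\Psi_n(\sigma_\beta^2)$. Use the plan of the pattern $z/T$ and the estimator

$$\hat f=\sum_k\lambda(k/T)\,\hat c_k\,e(k\cdot x).\tag{8}$$

By Lemma 2, its risk on $W$ is at most

$$\big(\sqrt QT^{-\beta}+O(n^{-\beta/d})\big)^2+\frac{1+\varepsilon_L}{n'}\sum_k\frac{\lambda(k/T)^2}{I_z(k/T)} .$$

Passing to the integral gives $\limsup R(n)/\Psi_n(\sigma_\beta^2)\le1$.

**F. Exact lower bounds.** Let $I_0$ be even, continuous and positive, and let $0<Q'<Q$. Define $T$, $g$ and $\Phi$ by

$$T^{2\beta+d}\int\frac{\lambda|u|^\beta}{I_0}=nQ',\qquad g=\frac{\lambda^2}{I_0^2},\qquad\Phi(x)=T^{-d}\sum_{k\ne0}g(k/T)I_x(k).$$

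**Lemma 4.** *For any plan and estimator, the maximal risk is at least*

$$Q'T^{-2\beta}+\frac{T^d}n\Big(2\int\frac{\lambda^2}{I_0}-\bar\Phi-o(1)\Big).$$

*Here $\bar\Phi=\sup_x\Phi(x)$. For a plan without feedback one may take $\bar\Phi=\mathbf E\Phi(x)$.*

*Proof.* Use the Gaussian prior that is diagonal in the Fourier basis, with variances

$$\tau_k=\frac{\lambda(u)}{nI_0(u)|u|^\beta},\qquad u=k/T,\quad0<|k|<T .$$

By (5), the Bayes risk is at least $\mathbf E\sum_k(\tau_k^{-1}+nI_x(k))^{-1}$. Apply the inequality $1/s\ge2b-b^2s$ with $b=\lambda/(nI_0)$. The $k$-th term is then at least

$$\frac1n\Big(\frac{\lambda|u|^\beta+2\lambda^2}{I_0}-g(u)I_x(k)\Big).$$

Summing over $k$ gives the stated expression.

Under the prior, $\sum|k|^{2\beta}|c_k|^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are $O(T^{-d})$ and have total $Q'+o(1)$. So $\mathbf P(f\notin W)\le e^{-cT^d}$. We may assume $\hat f\in W$, and $\mathbf E\|f\|^4=O(1)$. Hence the event $f\notin W$ contributes an exponentially small amount. ∎

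**Lemma 5.** (i) $\limsup_n\sup_x\Phi(x)\le\sup_z\int gI_z$.

(ii) *Suppose that plans without feedback satisfy $\mathbf P(\delta\le T\Delta_j\le1/\delta)\to0$ for all $j\ge1$ and $\delta>0$. Then $\limsup\mathbf E\Phi(x)\le J\int g$.*

(iii) *For scattering plans, $\limsup\mathbf E\Phi(x)\le a(0)\int g$.*

*Proof.* By uniform approximation we may assume that $a$ has finite support, and that $g$ is smooth with compact support. Add the term $k=0$, which is $O(T^{-d})$. Poisson summation gives

$$\Phi(x)=\frac1n\sum_{s,t}a(s-t)\,\varphi(x_s-x_t),\qquad\varphi(h)=\sum_{v\in h+\mathbb Z^d}\hat g(Tv),$$

where $\hat g(v)=\int g(u)e(u\cdot v)\,du$.

(i) Lift the points $x_t$ to points $\tilde x_t$ in a uniformly shifted unit cube, and put $z_t=T\tilde x_t$. For $v\in x_s-x_t+\mathbb Z^d$, the difference $\tilde x_s-\tilde x_t$ equals $v$ with probability $\prod_i(1-|v_i|)_+$. Therefore

$$|\varphi(x_s-x_t)-\mathbf E\hat g(z_s-z_t)|\le\sum_v|v|_1|\hat g(Tv)|=O(1/T).$$

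So $\Phi(x)=\mathbf E\int gI_z+O(1/T)$, uniformly in $x$.

(ii) Fix $\delta<1/2$. Call two points near if their distance is below $\delta/T$, and far if it exceeds $1/(\delta T)$. For large $T$, we have $\varphi=\int g+O(\delta)$ on near pairs and $\varphi=O(\delta)$ on far pairs.

Cut time into blocks of length $L$. Pairs in different blocks contribute $O(1/L)$ to $\Phi$. In all but a vanishing expected fraction of the blocks, every pair is near or far. In such a block nearness is an equivalence relation. By the definition of $J$, the sum over the block is at most $L(J\int g+O(\delta))$. Let $n\to\infty$, then $\delta\to0$, then $L\to\infty$.

(iii) In the same argument, the equivalence classes of almost all blocks are singletons. ∎

*The lower bound in Theorem 3.* The convex continuous functional $\int\lambda^2/I$ attains its minimum $\kappa\sigma_\beta^2$ on $\mathcal K$, say at $I^*$. As in the equivalence theorem of Kiefer and Wolfowitz [15], differentiation along segments gives

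$$\int\frac{\lambda^2I}{(I^*)^2}\le\int\frac{\lambda^2}{I^*}\qquad\text{for all }I\in\mathcal K .$$

Choose $I_0$ close to $I^*$ in $L_2$, with values in $[1/S_+,1/S_-]$. By Lemmas 4 and 5(i), for any $\varepsilon>0$ and large $n$,

$$R(n)\ge Q'T^{-2\beta}+(\kappa\sigma_\beta^2-\varepsilon)T^d/n .$$

Let $\varepsilon\to0$ and $Q'\to Q$.

*Theorem 4(c).* Use Lemmas 4 and 5(iii) with $I_0\equiv a(0)$.

*Theorem 4(b).* Pass to a subsequence along which, for every $j$, the law of $\log(1/\Delta_j)/\log n$ converges weakly on $[0,\infty]$. The limit laws have countably many atoms in total. We have $\log T/\log n\to1/(2\beta+d)$. If this number is not an atom, the hypothesis of Lemma 5(ii) holds along the subsequence. Use Lemma 4 with $I_0\equiv J$. ∎

**G. Theorem 4(a) and the Corollary.** Take a partition whose value is at least $J-\varepsilon$, and repeat it $\lceil\log^2n\rceil$ times. Assign an independent uniform point of $\mathbb T^d$ to each class of each copy. For $k\ne0$ the resulting pattern has $\mathbf EI_z(k)\ge J-\varepsilon$. By Lemma 3(i) and a union bound, for large $n$ some realization has $I_z(k)\ge J-2\varepsilon$ for all $0<|k|_\infty\le n$.

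Let $\varepsilon\to0$ so slowly that this remains true and $L\le\log^3n$. By Lemma 2, $\operatorname{Cov}\zeta\preceq v\,\mathrm{Id}$ with $v=(1+o(1))/(nJ)$. Add independent Gaussian noise to make this an equality. The squared norms of $\eta$ and of the omitted coefficients are $O(N^{-2\beta})=o(1/n)$. Supplying pure noise at the omitted frequencies proves the Corollary.

For (a) we use blockwise shrinkage, as in [16]. Split $K_N$ into $O(\log^2n)$ spherical shells whose outer and inner radii have ratio $1+1/\log n$. On a shell with $b\ge3$ real coordinates and mean $\theta$, the James–Stein estimator has risk at most

$$2v+\min_\mu\{(1-\mu)^2|\theta|^2+\mu^2bv\},$$

see [17]. For $b\le2$ the identity estimator obeys the same bound.

On each shell, compare with $\mu=\max\lambda(k/T)$, where $T$ attains $\Psi_n(1/J)$. The total risk is at most $(1+o(1))\Psi_n(1/J)+O(n^{-1}\log^2n)$. ∎

**H. The inequalities (3).** The first holds because $I_z\le1/S_-$. The second follows from Theorem 4(a) and the lower bound in Theorem 3. Singleton classes give $J\ge a(0)$.

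Let $\omega_0$ be irrational. Partition $\{1,\dots,L\}$ according to which third of the circle contains $t\omega_0$. Apply Weyl's theorem to the Fourier coefficients of the probability measures

$$L^{-1}\sum_B\Big|\sum_{t\in B}e(t\omega)\Big|^2d\omega .$$

It shows that these measures converge weakly to $3\sum_l|\hat\chi(l)|^2\delta_{l\omega_0}$, where $\chi=1_{[0,1/3)}$. Since $|\hat\chi(\pm1)|^2=3/(4\pi^2)$, we get $J\ge9/(2\pi^2S(\omega_0))$. Irrationals are dense, so (3) follows.

For sharpness we need the planar propeller inequality [18]: for finitely many disjoint sets $F_j\subset\mathbb T$,

$$\sum_j\Big|\int_{F_j}e(s)\,ds\Big|^2\le\frac9{4\pi^2}.\tag{9}$$

We recall the proof. Assume that the sets form a partition, and call the integrals $m_j$. Reassign each $s$ to an index maximizing $\operatorname{Re}\bar m_je(s)$. By the Cauchy–Schwarz inequality this does not decrease the sum, and the new sets are arcs. The sum is then $\pi^{-2}\sum\sin^2\phi_j$ with $\sum\phi_j=\pi$. Two angles with total at most $\pi/2$ can be merged without loss, so three angles suffice. For the angles of a triangle, $\sum\sin^2\phi_j\le9/4$.

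Now take

$$\frac1{S(\omega)}=\varepsilon+\sum_\pm\Big|\frac1q\sum_{t=1}^qe\big(t(\omega\pm1/q)\big)\Big|^2 .$$

Then $S_-\le1$, and by Parseval's identity

$$\mathcal E(1_B)=\varepsilon|B|+2\sum_s\Big|\frac1q\sum_{t\in B\cap(s,s+q]}e(t/q)\Big|^2 .$$

In each window $(s,s+q]$, replace the $q$-th roots of unity by arcs of length $1/q$ and apply (9). There are $L+q-1$ nonempty windows. We may let $L\to\infty$, because repeating a partition preserves its value. Hence

$$J\le\varepsilon+\frac9{2\pi^2}\Big(\frac{\pi/q}{\sin(\pi/q)}\Big)^2 .$$

Let $\varepsilon\to0$ and $q\to\infty$. ∎

**I. Theorem 5.** Write $\ell_n$ for any quantity bounded by $C(\log n)^C$, uniformly on $W$. We use Gaussian concentration and the Hanson–Wright inequality [19]. The latter says that if $\zeta$ is centered Gaussian with covariance at most $v\,\mathrm{Id}$, then with probability at least $1-2e^{-s}$,

$$|\langle G\zeta,\zeta\rangle-\mathbf E\langle G\zeta,\zeta\rangle|\le Cv\big(\|G\|_{HS}\sqrt s+\|G\|s\big).$$

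All estimates below hold simultaneously outside an event of probability $O(n^{-10})$.

*First stage.* Make $n_1=\lfloor n/\log n\rfloor$ measurements at the origin. Their centered sample autocovariances at lags up to $n^{1/8}$ are accurate to $n^{-1/3}$. Since $S$ is Hölder continuous, their Fejér sum $\hat S$ satisfies $\|\hat S-S\|_\infty\le n^{-c}$, with $c=c(S)>0$.

Then measure once on the largest grid with at most $n_1$ nodes. Its discrete Fourier coefficients are $Y_k=\theta_k+\zeta_k$. Extend $\theta$ by zero. Then $\sum|\theta_k-c_k|^2=o(1/n)$ by (4), and $\operatorname{Cov}\zeta\preceq(\ell_n/n)\mathrm{Id}$.

*Candidates.* Enumerate the triples $(\beta',z,\tilde S)$, where $\beta'>0$ is rational, $z$ is a rational pattern, and $1/\tilde S$ is a positive cosine polynomial with rational coefficients. Among the first $\log n$ triples, admit those with $L\le\log n$ and $\tilde S_+/\tilde S_-\le\log n$. Every triple is eventually admitted.

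A candidate $\alpha$ is an admitted triple together with a positive integer $T\le(n/\log^2n)^{1/d}$. It specifies a plan for the last $n-2n_1$ times and, through (2) and (8), an estimator $\hat f_\alpha$ with filter $\lambda_k$. Let $V_\alpha$ be the true total variance of $\hat f_\alpha$, and put $b_\alpha=\sum(1-\lambda_k)^2|\theta_k|^2$.

All the $\hat f_\alpha$ are functions of the same noise sequence, although only one plan will be run. In (2) the weight vectors for different $k$ are orthogonal. So each $\hat f_\alpha$ has covariance at most $(\ell_n/n)\mathrm{Id}$, and its squared aliasing error is $o(1/n)$. Gaussian concentration and a union bound give

$$\|\hat f_\alpha-f\|\le(b_\alpha+V_\alpha)^{1/2}+\ell_n/\sqrt n\quad\text{for all }\alpha.\tag{10}$$

*Second stage.* Compute $\mathbf E|\zeta_k|^2$ and $V_\alpha$ with $\hat S$ in place of $S$, and call the results $\hat v_k$ and $\hat V_\alpha$. Their relative errors are $O(n^{-c})$. Put $\delta=1/\log n$ and

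$$U_\alpha=\sum_k(\lambda_k^2-2\lambda_k)(|Y_k|^2-\hat v_k)+\hat V_\alpha .$$

Run the candidate $\hat\alpha$ that minimizes $U_\alpha+\delta T^d/n$. Output the projection of $\hat f_{\hat\alpha}$ onto the $L_2$ ball of radius $n$. This makes the exceptional event negligible.

Apart from the errors due to $\hat S$ and a term independent of $\alpha$, the difference $U_\alpha-b_\alpha-V_\alpha$ equals

$$2\operatorname{Re}\sum(1-\lambda_k)^2\theta_k\bar\zeta_k+\sum(\lambda_k^2-2\lambda_k)(|\zeta_k|^2-\mathbf E|\zeta_k|^2).$$

Its modulus is at most $\ell_n(\sqrt{b_\alpha/n}+T^{d/2}/n)$. Including the errors due to $\hat S$, the total is at most $\delta(b_\alpha+V_\alpha+T^d/n)+\ell_n/n$. Hence, for every $\alpha$,

$$(1-\delta)(b_{\hat\alpha}+V_{\hat\alpha})\le(1+\delta)(b_\alpha+V_\alpha)+2\delta T^d/n+\ell_n/n .\tag{11}$$

Given $\beta,Q,S$, choose $\beta'\ge\beta$ close to $\beta$ and $\tilde S\ge S$ uniformly close to $S$. Then choose a long rational pattern that nearly attains $\sigma_\beta^2$, and round the optimal $T$. Variances under $S$ do not exceed those under $\tilde S$. By part E, the upper limit of $(b_\alpha+V_\alpha)/\Psi_n(\sigma_\beta^2)$ is at most $1+\varepsilon$, with $\varepsilon$ as small as we wish. Now (10), (11) and Theorem 3 give the result. ∎

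**7. Examples.**

*A spectral zero.* Let $S$ be piecewise monotone, of order $|\omega\mp\omega_0|^\gamma$ near $\pm\omega_0$ with $\gamma>0$, and bounded away from zero elsewhere. Then $\Lambda(\theta)\asymp\theta^{1+\gamma}$, and

$$R(n)\asymp n^{-2\beta(1+\gamma)/(2\beta+d(1+\gamma))},$$

wherever $\omega_0$ lies.

For $\gamma<1$, independent uniform points cannot improve on the ordinary rate $n^{-2\beta/(2\beta+d)}$. Indeed, Lemma 4 needs only that $1/S$ be integrable, and for these points $\mathbf EI_x(k)=a(0)$ when $k\ne0$. So the optimal plan gains a power of $n$.

*A spectral gap.* If a piecewise monotone $S$ vanishes on an interval, then $R(n)\asymp n^{-2\beta/d}$. This is the rate of recovery without noise.

*Autoregression.* Let $\xi_t=\varrho\xi_{t-1}+\epsilon_t$, with $0<\varrho<1$ and innovations of unit variance. Then $a(0)=1+\varrho^2$ and $a(\pm1)=-\varrho$, and the other $a(j)$ vanish. Hence $J=1+\varrho^2$.

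The constant $J$ belongs to $\mathcal K$. So does $J-2\varrho\cos(2\pi u\cdot h)$, as a limit of the symbols of the patterns $z_t=th$.

For $\beta>2$ there is an $h$ with $\int\lambda^2\cos(2\pi u\cdot h)\,du<0$. Otherwise $\lambda^2$ would be a nonconstant characteristic function equal to $1-o(|u|^2)$ near zero, which is impossible. A small step from $J$ toward the corresponding symbol decreases $\int\lambda^2/I$. Thus

$$\sigma_\beta^2<1/J\qquad\text{for every }\beta>2 .$$

By Theorems 3–5, feedback is asymptotically useless here when the smoothness is known. For exact adaptation it is necessary, and one round is enough.

**8. Computation and limitations.** Given a pattern, the estimates (2) require $O(n\log n)$ operations by the fast Fourier transform. We do not give efficient algorithms for $D_n(m)$, $J$ or the best pattern.

For arbitrary noise the two bounds of Theorem 1 refer to sample sizes $n$ and $2n$. Adaptation is proved only for positive continuous spectra. The results concern periodic Sobolev classes, and we have not treated the Legendre classes of [1].
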